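# A DAMPED SUBSPACE LIMITED MEMORY QUASI-NEWTON ALGORITHM: CONVERGENCE ANALYSIS WITHOUT BOUNDS ON THE MATRICES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Ni and Yuan proved global convergence of their subspace limited memory method for bound constrained optimization, assuming a twice continuously differentiable objective and uniform upper and lower bounds on the quasi-Newton matrices. Their update does not guarantee these bounds. We keep their damping formula, use a search of Wolfe type, adapt the stored pairs to the inactive subspace, and assume nothing about the matrices. Let the objective be once continuously differentiable, with a bounded level set. Then the iterates cannot converge to a point that is not a Kuhn-Tucker point. If the objective is convex, every accumulation point is a solution. If it is constant on no line segment and the spacing of the trial points tends to zero, some accumulation point is a Kuhn-Tucker point. With two optional rules for managing the memory, every accumulation point is a Kuhn-Tucker point, with no further condition on the objective.

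## 1. INTRODUCTION

We study the problem

$$\text{minimize}\quad f(x) \tag{1.1}$$

$$\text{subject to}\quad x\in\Omega=\{x\in\Re^n:\ l\le x\le u\}, \tag{1.2}$$

where $-\infty\le l_i<u_i\le\infty$. We write $g=\nabla f$ and use the Euclidean norm. Our standing assumption is the following.

**(A)** *$f$ is continuously differentiable on an open set containing $\Omega$, and the level set $\Omega_0=\{x\in\Omega: f(x)\le f(x_0)\}$ of the starting point is bounded.*

The algorithm of Ni and Yuan [11] treats the inactive variables by the limited memory BFGS method [12], with an inverse form of Powell's damping [17]. Theorem 3.2 of [11] says that all accumulation points are Kuhn-Tucker points if $\Omega$ is bounded, $f$ is twice continuously differentiable, and

$$w_k^TH_kw_k\ge\gamma_1\|w_k\|^2,\qquad \|\Pi_kH_k\Pi_k\|\le\gamma_2 \tag{1.3}$$

for all $k$, with constants $\gamma_1,\gamma_2>0$. Here $H_k$ approximates the inverse Hessian, $\Pi_k$ projects onto the inactive variables, and $w_k$ is the inactive part of the gradient. It is asserted in [11] that the update ensures (1.3). Example 4.1 below shows that it does not, and that the algorithm can converge to a nonstationary point of a quadratic in one variable.

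Hypotheses like (1.3) are hard to remove even without constraints. For the full BFGS method, Powell [15] needed only convexity and second derivatives, and rates for a Lipschitz gradient are given in [5]. The theorem of Liu and Nocedal [9] for limited memory, and its damped counterpart [1], assume uniform convexity. Without convexity the undamped method can fail, both with full memory [4] and with one stored pair [18].

The usual remedy is to force bounds on the matrices, by cautious updating [8], by two-sided curvature tests [7], or by further damping and skipping [6]. The strongest result of this kind known to us is due to Mannel [10]. For unconstrained problems with a continuous gradient, he obtains stationarity of all accumulation points by filtering the stored pairs, so that $\|H_k\|$ and $\|H_k^{-1}\|$ are bounded in terms of the current gradient. Regularized proximal methods [19] allow constraints, but solve a subproblem in every iteration.

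In this paper we show that, with a Wolfe search, the damping of [11] can take the place of such bounds. Under (A) alone, the lower limit of the projected gradient norm is at most an explicit multiple of the upper limit of the norms of the stored gradient differences (Theorem 3.4). Three consequences follow (Theorem 3.5):

- If the iterates converge, their limit is a Kuhn-Tucker point.
- If $f$ is convex, every accumulation point solves (1.1)-(1.2).
- If $f$ is constant on no segment and the spacing of the trial points tends to zero, some accumulation point is a Kuhn-Tucker point. This covers all coercive real analytic functions.

These statements use no Lipschitz condition, restart or regularization, and every step that satisfies the Wolfe conditions is used for updating. To our knowledge they are new even without constraints. With two optional rules, the full conclusion of [11, Theorem 3.2] holds for our algorithm under (A) alone.

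Our proof builds on the determinant argument of [15] and [3]. The use of vanishing steps has a precedent in Powell's analysis of the Polak-Ribière method with exact searches [16]. The condition on segments is the hemivariate property of Ortega and Rheinboldt [14, §14.1].

Section 2 describes the algorithm, Section 3 proves convergence, and Section 4 gives two examples.

## 2. ALGORITHM

**2.1. Search directions.** Fix $\epsilon_b>0$ and $0<\mu<\sigma<1$, and put $\kappa=1-\sigma$. As in [11], the inactive set is

$$F(x)=\{i:\ l_i+\epsilon_b<x_i<u_i-\epsilon_b\}.$$

Let $\Pi_k$ be the diagonal matrix with ones in the positions $F(x_k)$ and zeros elsewhere, and let $P_\Omega$ be the projection onto $\Omega$.

The active variables move first, along

$$v_k=(I-\Pi_k)\bigl(P_\Omega[x_k-g(x_k)]-x_k\bigr). \tag{2.1}$$

This is the active part of the direction in [11], except that a component which would cross the opposite bound is cut there. Looking at one coordinate at a time gives

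$$x_k+v_k\in\Omega,\qquad \|v_k\|\le\|g(x_k)\|,\qquad g(x_k)^Tv_k\le-\|v_k\|^2. \tag{2.2}$$

We set $z_k=x_k+\lambda_kv_k$, where $\lambda_k$ is the first of $1,\frac12,\frac14,\dots$ such that

$$f(x_k+\lambda v_k)\le f(x_k)+\mu\lambda\, g(x_k)^Tv_k. \tag{2.3}$$

Given a positive definite matrix $H_k\in\Re^{n\times n}$, we then define

$$w_k=\Pi_kg(z_k),\qquad d_k=-\Pi_kH_kw_k,\qquad q_k=w_k^TH_kw_k=-g(z_k)^Td_k. \tag{2.4}$$

Thus $d_k$ is the subspace quasi-Newton direction of [11], evaluated at $z_k$. It is a descent direction whenever $w_k\ne0$.

**2.2. Line search.** Suppose that $w_k\neq0$. Let $\phi(t)=f(z_k+td_k)$ and $\beta_k=\sup\{t: z_k+td_k\in\Omega\}$. The inactive coordinates of $z_k$ and $x_k$ agree, so

$$\beta_k\|d_k\|>\epsilon_b. \tag{2.5}$$

We seek $\alpha_k\in(0,\beta_k]$ with

$$\phi(\alpha_k)\le\phi(0)-\mu\alpha_kq_k \tag{2.6}$$

such that either $\alpha_k=\beta_k$ or

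$$\phi'(\alpha_k)\ge-\sigma q_k. \tag{2.7}$$

We use a standard bracketing procedure (compare [13, §3.5]). A parameter $h_k\in(0,\infty]$ limits the spacing of the trial points, but not the length of the step. Put $\psi(t)=\phi(t)+\mu q_kt$, start with $t_-=0$ and $t_+=\infty$, and repeat the following.

1. If $t_+=\infty$, let $t=\min\{\beta_k,\ t_-+\max(1,t_-),\ t_-+h_k/\|d_k\|\}$. Otherwise let $t=(t_-+t_+)/2$.
2. If $\psi(t)>\psi(t_-)$, set $t_+=t$. Otherwise, accept $\alpha_k=t$ if $\phi'(t)\ge-\sigma q_k$ or $t=\beta_k$, and set $t_-=t$ if neither holds.

**Lemma 2.1.** *Assume* (A), $z_k\in\Omega_0$ *and $w_k\ne0$. The search stops after finitely many trials with a steplength of the required kind. Moreover, each point of the segment from $z_k$ to $z_k+\alpha_kd_k$ is within distance $h_k$ of a point of that segment at which $\phi(\alpha_k)\le f\le\phi(0)$.*

*Proof.* The value $\psi(t_-)$ never increases. Hence $z_k+t_-d_k\in\Omega_0$, and $t_-$ is bounded. While $t_+=\infty$, each change of $t_-$ adds at least $\min\{1,h_k/\|d_k\|\}$. So either the search stops or $t_+$ becomes finite.

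From then on, $\psi(t_+)>\psi(t_-)$ and $\psi'(t_-)<-(\sigma-\mu)q_k$. By the mean value theorem, $\psi'>0$ somewhere in $(t_-,t_+)$. Each trial halves this interval, so an infinite search would contradict the uniform continuity of $\psi'$ on the first bracket.

The successive values of $t_-$, followed by $\alpha_k$, increase by at most $h_k/\|d_k\|$ at a time. Along them $\psi$ does not increase, and therefore $\phi$ decreases. This gives (2.6) and the last assertion. □

**2.3. The damped subspace algorithm.** For a pair $(p,y)$ with $p^Ty>0$, the BFGS update of a positive definite matrix $A$ is

$$U(A;p,y)=A-\frac{App^TA}{p^TAp}+\frac{yy^T}{p^Ty}. \tag{2.8}$$

For a list $\mathcal L$ of such pairs, let $B(\mathcal L)$ be the result of applying their updates to $I$, oldest first. Then $B(\mathcal L)^{-1}$ is the usual limited memory inverse matrix. For a list of at most $m$ pairs, its product with a vector costs $O(mn)$ operations [12].

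After a step $x_{k+1}=z_k+\alpha_kd_k$ that satisfies (2.7), we put

$$s_k=-\alpha_kH_kw_k,\qquad y_k=\Pi_k\bigl(g(x_{k+1})-g(z_k)\bigr). \tag{2.9}$$

The step actually taken is $\Pi_ks_k$. With $a_k=s_k^Ty_k$ and $b_k=y_k^TH_ky_k$, the damping formula of [11] reads

$$p_k=\theta_ks_k+(1-\theta_k)H_ky_k,\qquad \theta_k=\begin{cases}1,&a_k\ge0.2b_k,\\ 0.8b_k/(b_k-a_k),&a_k<0.2b_k.\end{cases} \tag{2.10}$$

**Algorithm 2.2.**

*Step 0.* Choose $x_0\in\Omega$ and an integer $m\ge1$. Let $\mathcal L$ be empty and set $k=0$.

*Step 1.* If $P_\Omega[x_k-g(x_k)]=x_k$, stop. Otherwise let $B_k=B(\mathcal L)$ and $H_k=B_k^{-1}$, and compute $z_k$, $w_k$ and $d_k$.

*Step 2.* If $w_k=0$, set $x_{k+1}=z_k$ and $\alpha_k=0$, and go to Step 4. Otherwise find $\alpha_k$ by the search of Section 2.2 and set $x_{k+1}=z_k+\alpha_kd_k$.

*Step 3.* If (2.7) holds, append $(p_k,y_k)$ to $\mathcal L$. If $\mathcal L$ now has more than $m$ pairs, delete the oldest.

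*Step 4.* Increase $k$ by one and return to Step 1.

*Remark.* The algorithm differs from that of [11] in three ways. The two groups of variables have separate steplengths. The inactive steplength obeys a curvature condition and may exceed one. The pair is formed by (2.9), and is omitted when a bound stops the search before (2.7) holds. Updates are also skipped for lack of curvature in [2].

Let

$$r(x)=\|P_\Omega[x-g(x)]-x\|.$$

The following two rules are optional. Neither looks at $H_k$ or at a curvature quotient.

**(T)** In Step 3, append the pair only if also $\|y_k\|\le\tau_k$, where $\tau_k\to0$. The sequence may depend on the run. One choice is $\tau_k=M(f(x_k)-f(x_{k+1}))^{1/3}$ with any $M>0$.

**(R)** In Step 1, before forming $B_k$, empty $\mathcal L$ if $r(x_k)>\omega(\min_{j\le k}r(x_j))$. Here $\omega$ is any positive function with $\omega(t)\to0$ as $t\downarrow0$, such as $M\sqrt t$.

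## 3. CONVERGENCE ANALYSIS

The function $r$ is continuous on $\Omega$, and its zeros are exactly the Kuhn-Tucker points of (1.1)-(1.2). The algorithm can stop only at such a point. In this section we therefore assume (A) and an infinite sequence of iterates. Unless a statement says otherwise, each of (T) and (R) may be used or not.

By (2.3) and (2.6), $f(x_{k+1})\le f(z_k)\le f(x_k)$. Since $\Omega_0$ is compact, there is a number $\bar f$ such that

$$f(x_k)\to\bar f,\qquad f(z_k)\to\bar f,\qquad \lambda_k\|v_k\|^2\to0,\qquad \alpha_kq_k\to0. \tag{3.1}$$

Let $G=\max_{\Omega_0}\|g\|$. By (2.2), all the segments $[x_k,x_k+v_k]$ and $[z_k,x_{k+1}]$ lie in one compact convex set $K\subset\Omega$. Both $f$ and $g$ are uniformly continuous on $K$. We denote by $S$ the set of iterations in which a pair is appended.

The first lemma deals with the active variables. It also contains the analogue of [11, Theorem 3.2] for Algorithm 2.2.

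**Lemma 3.1.** *We have $v_k\to0$ and*

$$r(x_k)\le\|w_k\|+o(1). \tag{3.2}$$

*If* (1.3) *holds for all $k$ in an infinite set $J$, then $r(x_k)\to0$ along $J$.*

*Proof.* Let $\varepsilon>0$. Choose $\rho>0$ such that $\|g(x)-g(x')\|\le(1-\mu)\varepsilon$ whenever $x,x'\in K$ and $\|x-x'\|\le\rho$. If $\|v_k\|\ge\varepsilon$ and $\lambda\le\min\{1,\rho/G\}$, then (2.2) gives

$$f(x_k+\lambda v_k)-f(x_k)\le\lambda g(x_k)^Tv_k+\lambda(1-\mu)\|v_k\|^2\le\mu\lambda g(x_k)^Tv_k.$$

So $\|v_k\|\ge\varepsilon$ implies $\lambda_k\ge\min\{1,\rho/(2G)\}$. By (3.1) this happens only finitely often. Hence $v_k\to0$ and $z_k-x_k\to0$. Now (3.2) follows from

$$r(x_k)\le\|v_k\|+\|\Pi_kg(x_k)\|\le\|v_k\|+\|w_k\|+\|g(z_k)-g(x_k)\|.$$

Suppose that $\|w_k\|\ge\varepsilon$ for infinitely many $k\in J$. For these $k$, (1.3) gives $q_k/\|d_k\|\ge\gamma_1\varepsilon/\gamma_2$, so $\alpha_k\|d_k\|\to0$ by (3.1). By (2.5), eventually $\alpha_k<\beta_k$, and (2.7) holds. Therefore

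$$\kappa\gamma_1\varepsilon/\gamma_2\le\kappa q_k/\|d_k\|\le\|g(x_{k+1})-g(z_k)\|\to0,$$

which is impossible. Thus $w_k\to0$ along $J$, and (3.2) completes the proof. □

For a pair $(p_j,y_j)$ we write

$$\eta_j=\|y_j\|^2/p_j^Ty_j.$$

The next lemma shows that a determinant argument survives the deletion of old pairs.

**Lemma 3.2.** *For every list $\mathcal L$,*

$$\|B(\mathcal L)\|\le1+\sum_{j\in\mathcal L}\eta_j. \tag{3.3}$$

*Moreover, for every $N$,*

$$\prod_{k\in S,\ k<N}(1+\eta_k)\,\frac{p_k^TB_kp_k}{p_k^Ty_k}\ \ge\ 1. \tag{3.4}$$

*Proof.* We use two standard identities for (2.8):

$$\xi^TU(A;p,y)\xi=\min_{t\in\Re}\,(\xi-tp)^TA(\xi-tp)+\frac{(y^T\xi)^2}{p^Ty}, \tag{3.5}$$

$$\det U(A;p,y)=\frac{p^Ty}{p^TAp}\,\det A. \tag{3.6}$$

By (3.5), $A\preceq A'$ implies $U(A;p,y)\preceq U(A';p,y)$. Also $U(A;p,y)\preceq A+yy^T/p^Ty$, which gives (3.3).

Define

$$\Phi(\mathcal L)=\frac{\prod_{j\in\mathcal L}(1+\eta_j)}{\det B(\mathcal L)},\qquad \Phi(\emptyset)=1.$$

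We claim that deleting the oldest pair does not increase $\Phi$. Number the pairs of $\mathcal L$ as $1,\dots,\nu$, and let $\mathcal L'$ consist of the pairs $2,\dots,\nu$. Put

$$A_1=I,\qquad C_1=U(I;p_1,y_1),\qquad D_1=I+y_1y_1^T/p_1^Ty_1.$$

For $j=2,\dots,\nu$, obtain $A_j,C_j,D_j$ from $A_{j-1},C_{j-1},D_{j-1}$ by the update with $(p_j,y_j)$. Then $A_\nu=B(\mathcal L')$ and $C_\nu=B(\mathcal L)$. Because the update preserves order, $A_j\preceq D_j$ and $C_j\preceq D_j$ for every $j$. By (3.6),

$$\frac{\det D_j}{\det A_j}=\frac{\det D_{j-1}}{\det A_{j-1}}\cdot\frac{p_j^TA_{j-1}p_j}{p_j^TD_{j-1}p_j}\le\frac{\det D_{j-1}}{\det A_{j-1}}.$$

Since $\det D_1/\det A_1=1+\eta_1$, we obtain

$$\det B(\mathcal L)\le\det D_\nu\le(1+\eta_1)\det B(\mathcal L').$$

This is the claim $\Phi(\mathcal L')\le\Phi(\mathcal L)$. Repeated deletion shows that $\Phi(\mathcal L)\ge1$ for every list.

During the algorithm, $\Phi$ starts at one. By (3.6), appending the pair of iteration $k$ multiplies $\Phi$ by the $k$-th factor in (3.4). Deletions, including those made by (R), do not increase it. Since $\Phi\ge1$ throughout, (3.4) follows. □

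We now use the damping to estimate the factors in (3.4). The estimate also confirms that every appended pair has $p_k^Ty_k>0$, so the matrices are positive definite by induction.

**Lemma 3.3.** *For $k\in S$ we have $p_k^Ty_k\ge\kappa^2q_k/5>0$, and*

$$\eta_k\le\frac{5\|y_k\|^2\,\|B_k\|}{\kappa^2\|w_k\|^2},\qquad \frac{p_k^TB_kp_k}{p_k^Ty_k}\le\frac15\Bigl(1+\frac{5\alpha_k}{\kappa}\Bigr)^2. \tag{3.7}$$

*Proof.* We omit the index $k$. Since $y=\Pi y$, we have $a=\alpha(\phi'(\alpha)-\phi'(0))$. By (2.7) and the Cauchy-Schwarz inequality,

$$0<\kappa\alpha q\le a=-\alpha w^THy\le\alpha\sqrt{qb}.$$

Hence $b\ge\kappa^2q$. Because $a>0$, formula (2.10) gives $0.8\le\theta\le1$ and

$$p^Ty=\max\{a,\,0.2b\}\ge b/5\ge\kappa^2q/5.$$

Together with $q\ge\|w\|^2/\|B\|$, this proves the bound on $\eta$.

In the norm $\|\xi\|_B=(\xi^TB\xi)^{1/2}$ we have $\|s\|_B=\alpha\sqrt q\le\alpha\sqrt b/\kappa$ and $\|Hy\|_B=\sqrt b$. Therefore $\|p\|_B\le(\alpha/\kappa+1/5)\sqrt b$. Squaring and dividing by $p^Ty\ge b/5$ gives the second bound. □

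**Theorem 3.4.** *Under* (A), *every infinite sequence generated by Algorithm* 2.2 *satisfies*

$$\liminf_{k\to\infty}r(x_k)\ \le\ \frac{\sqrt{5(m+1)}}{1-\sigma}\ \limsup_{k\in S,\ k\to\infty}\|y_k\|, \tag{3.8}$$

*where the upper limit is taken to be zero if $S$ is finite.*

*Proof.* If $S$ is finite, $H_k$ takes only finitely many values, all positive definite. Then (1.3) holds for all $k$, and $r(x_k)\to0$ by Lemma 3.1.

Let $S$ be infinite, and suppose that (3.8) is false. Choose $\varepsilon$ strictly between its two sides. By (3.2), for all large $k\in S$,

$$\|w_k\|\ge\varepsilon,\qquad \frac{5\|y_k\|^2}{\kappa^2\varepsilon^2}\le\frac1{m+1}.$$

Let $\mathcal L_k$ be the list that defines $B_k$. It contains only pairs from the $m$ members of $S$ that immediately precede $k$. From (3.3) and (3.7),

$$\eta_k\le\frac1{m+1}\Bigl(1+\sum_{j\in\mathcal L_k}\eta_j\Bigr)\quad\text{for all large }k\in S. \tag{3.9}$$

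In particular, such an $\eta_k$ is at most the largest of $1$ and the earlier $\eta_j$. So the sequence $\{\eta_k\}_{k\in S}$ is bounded. By (3.9), its upper limit $\bar\eta$ satisfies $\bar\eta\le(1+m\bar\eta)/(m+1)$, that is, $\bar\eta\le1$.

By (3.3), $\|B_k\|$ is bounded. Hence $q_k\ge\varepsilon^2/\|B_k\|$ is bounded away from zero for large $k\in S$, and (3.1) yields $\alpha_k\to0$ along $S$. The second bound in (3.7) now gives

$$\limsup_{k\in S,\ k\to\infty}\ (1+\eta_k)\frac{p_k^TB_kp_k}{p_k^Ty_k}\le\frac25.$$

Thus the product in (3.4) tends to zero as $N\to\infty$, contrary to Lemma 3.2. □

We can now prove the global convergence theorem.

**Theorem 3.5.** *Assume* (A), *and let $\{x_k\}$ be an infinite sequence generated by Algorithm* 2.2 *with any $m\ge1$. Suppose that at least one of the following holds:*

(a) *$f$ is convex on $\Omega$;*

(b) *$f$ is constant on no segment of positive length in $\Omega_0$, and $h_k\to0$;*

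(c) *$x_{k+1}-x_k\to0$, as is the case when $\{x_k\}$ converges;*

(d) *rule* (T) *is used.*

*Then $\liminf r(x_k)=0$, so some accumulation point is a Kuhn-Tucker point.*

*Every accumulation point is a Kuhn-Tucker point if, in addition, either rule* (R) *is used or all Kuhn-Tucker points in $\Omega_0$ are global minimizers. In particular, this conclusion holds for convex $f$ with neither rule, and for every $f$ satisfying* (A) *with both rules.*

*Proof.* By Theorem 3.4 and the compactness of $\Omega_0$, the first assertion follows once $y_k\to0$ along $S$. In case (d) this is the rule itself. In case (c), $x_{k+1}-z_k=\Pi_k(x_{k+1}-x_k)\to0$, and we use the uniform continuity of $g$.

For (a) and (b), suppose that $\|y_k\|\ge\varepsilon>0$ for infinitely many $k\in S$. Pass to a subsequence of these on which $F(x_k)$ is a fixed set $F$, $z_k\to z$ and $x_{k+1}\to z'$. Then

$$g_i(z')\ne g_i(z)\quad\text{for some } i\in F, \tag{3.10}$$

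and so $z\neq z'$.

In case (b), Lemma 2.1, (3.1) and the uniform continuity of $f$ show that the maximum of $|f-\bar f|$ on $[z_k,x_{k+1}]$ tends to zero. Hence $f=\bar f$ on $[z,z']$. This segment lies in $\Omega_0$, contrary to (b).

In case (a), (3.1) gives $f(z)=f(z')$ and $g(z)^T(z'-z)=-\lim\alpha_kq_k=0$. The function

$$e(x)=f(x)-f(z)-g(z)^T(x-z)$$

is convex and nonnegative on $\Omega$, and it vanishes at $z$ and $z'$. So every point of $[z,z']$ minimizes $e$ over $\Omega$. Let $i\in F$. The $i$-th coordinate of $z$ lies strictly between its bounds, and the same is then true of every $x\in[z,z']$ other than $z'$. At these points $\partial e/\partial x_i=g_i(x)-g_i(z)=0$. Letting $x\to z'$ contradicts (3.10). The first assertion is proved.

If all Kuhn-Tucker points in $\Omega_0$ are global minimizers, it follows that $\bar f=\min_\Omega f$. Then every accumulation point is a global minimizer.

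Finally, suppose that (R) is used. Since $\min_{j\le k}r(x_j)\to0$, we have $r(x_k)\to0$ along the iterations in which the rule does not act. In the remaining iterations $H_k=I$. If there are infinitely many of them, Lemma 3.1 gives $r(x_k)\to0$ along these too. Thus $r(x_k)\to0$. □

Condition (b) is mild. A real analytic function on $\Re^n$ that is constant on a segment is constant on the whole line through it. So (b) applies to all coercive real analytic functions.

For bounded $\Omega$, the functions that are constant on no segment also form a dense $G_\delta$ subset of $C^1(\Omega)$. Indeed, by compactness, the functions constant on some segment of length at least $1/j$ form a closed set. Density follows by approximating $f$ by a polynomial and adding $\delta\|x\|^{2N}$, with $2N$ above its degree and $\delta>0$ small.

If $\Omega=\Re^n$, then $\Pi_k=I$, $z_k=x_k$ and $\beta_k=\infty$. Without the optional rules, Algorithm 2.2 is then the limited memory BFGS method with initial matrix $I$, Wolfe steps and the damping (2.10), and it stores a pair in every iteration.

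**Corollary 3.6.** *Let $f$ be real analytic on $\Re^n$, with $\{x: f(x)\le f(x_0)\}$ bounded. If the method just described uses the search of Section* 2.2 *with $h_k\to0$, then it either stops at a stationary point or gives $\liminf\|g(x_k)\|=0$.*

*Proof.* The bounded set $\Omega_0$ contains no line, so $f$ is constant on no segment in $\Omega_0$. Apply Theorem 3.5(b), with $r=\|g\|$. □

## 4. EXAMPLES

The first example shows that Theorem 3.5 is false for the unchanged algorithm of [11].

**Example 4.1.** Let $f(x)=-x-x^2/2$, $\Omega=[0,10]$, $x_0=1$ and $\epsilon_b<1$. Apply Algorithm 2.3 of [11], which backtracks from the unit step, with $H_0=1$ and any $m$.

While $x_k$ is inactive, the direction is $H_k(1+x_k)$. By concavity, the unit step is accepted whenever it is feasible. Then $y_k=-s_k$, so the pair is damped and $p_ky_k=0.2H_ky_k^2$. In one variable the update gives $H_{k+1}=p_k/y_k=0.2H_k$. By induction,

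$$H_k=5^{-k},\qquad 1+x_k=2\prod_{j<k}(1+5^{-j})<2e^{5/4}<7.$$

So all unit steps are feasible and all iterates are inactive. The iterates increase to a point of $(1,6)$, where $g\ne0$. The first inequality in (1.3) fails, and the limit is not a Kuhn-Tucker point.

On the same problem (2.7) never holds, so Algorithm 2.2 reaches the solution $x=10$ in its first iteration.

The second example shows that Algorithm 2.2 does not enforce (1.3).

**Example 4.2.** Let $f(x)=x^4/4$, $\Omega=[-1,1]$, $x_0=1/2$, $\epsilon_b<1/2$, $\mu<1/2\le\sigma$ and $h_k=\infty$, and use neither optional rule. Write the first trial point of iteration $k$ as $t_kx_k$, so that $t_0=3/4$. If $2/3\le t_k\le15/19$, this point is accepted, because

$$(1+t_k+t_k^2+t_k^3)/4>1/2>\mu,\qquad t_k^3<1/2\le\sigma.$$

The quotient $s_k/y_k=(x_k^2+x_kx_{k+1}+x_{k+1}^2)^{-1}$ exceeds $H_k$. So there is no damping, and $H_{k+1}=s_k/y_k$. Consequently

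$$t_{k+1}=1-\frac{t_k^2}{1+t_k+t_k^2}\in\Bigl[\frac23,\frac{15}{19}\Bigr].$$

By induction $x_k\downarrow0$ and $H_k\to\infty$, so the second inequality in (1.3) fails.

Our results are asymptotic, and we claim no rate of convergence. The proofs use a fixed initial matrix and do not cover rescaling it in every iteration. We do not know whether conditions (a)-(d) can all be omitted from Theorem 3.5, or whether rule (R) is needed for every accumulation point to be a Kuhn-Tucker point in the nonconvex case.
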